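# Nonparametric Identification of Individualized Mediation Effects in Additive Latent Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent factors are used in mediation analysis both to describe individual differences and to adjust for unmeasured confounding. We ask whether individualized effects remain identified when the number of mediators is fixed, every mediator may be active, and the outcome equation is nonparametric. The mediators follow a linear $r$-factor model with independent noise and Anderson–Rubin loadings, so $2r+1$ of them can suffice. The outcome is a sum of smooth response curves, one for each mediator, plus an error independent of the mediator noise. The curves and the error law depend on the factor in an unknown way. Under moment, growth and support conditions, we prove that the individualized indirect effect through a mediator is identified unless the log-density of its noise is a polynomial of degree at most $r+2$. For every such noise law we construct two models with the same observed distribution and different effects. We also determine exactly what the conditional mean of the outcome leaves undetermined, give conditions under which two or three conditional moments suffice, and obtain a consistent estimator over compact model classes.

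## 1 Introduction

Mediation analysis divides the effect of an exposure among the intermediate variables that transmit it. In epigenetic studies these pathways differ between people and over time, often for unmeasured reasons. Xue et al. (2022) describe such differences by latent subgroups. The individualized dynamic mediation analysis (IDMA) of Zhang et al. (2024) replaces subgroups by a continuous latent factor, which may also be a confounder. Its theory assumes an outcome that is bilinear in the factor and the mediators, sparse outcome loadings, and a diverging number of mediators. It is natural to ask whether the data determine individualized effects without these assumptions. There are two obstacles.

The first is *continuous latent heterogeneity*. A fixed number of noisy mediators does not reveal a person's factor. Methods that substitute an estimate (Wang and Blei, 2019; Yuan and Qu, 2023) need that estimate to be consistent; see also Grimmer et al. (2020). D'Amour (2019) shows that an unrestricted outcome model is not identified even when the factor model is. Saha et al. (2026) obtain identification from three conditionally independent treatments, building on Allman et al. (2009), but their confounder takes finitely many values.

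The second is that *all mediators may be active*. Nonparametric results for a continuous latent variable use measurements that are excluded from the outcome equation (Hu and Schennach, 2008). Miao et al. (2023) allow any outcome model, but require auxiliary variables or a majority of null treatments. Kong et al. (2022) avoid exclusions with a parametric binary outcome model. Shuai et al. (2023) avoid them with a homogeneous linear outcome equation and nonlinear observed terms in the mediator equation.

We keep the mediator equation of IDMA and give each mediator an unknown response curve that varies freely with the factor. We retain additivity across mediators and the conditional independence of the outcome error from the mediator noise. We also take the mediator noise to be independent of the factor, which is stronger than the corresponding identification assumption of IDMA.

We make three contributions. First, we describe all models that share a given conditional mean of the outcome. They differ by a term indexed by a vector field on the latent space. This term vanishes for subgroups, but for a smooth factor density and smooth noise it leaves the response curves undetermined. Second, we find exactly which noise laws guarantee that the full distribution removes this ambiguity. The exceptions are the laws whose log-density is a polynomial of degree at most $r+2$. With one factor, only Gaussian noise is exceptional. With two factors, a density proportional to $e^{-t^4}$ is exceptional too. Third, we show that three conditional moments suffice for noise such as the logistic, whatever the number of factors, and that two suffice for any noise if the effects are sufficiently heterogeneous. These results yield a consistent estimator.

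Identification outside an explicit exceptional family has precedents in errors-in-variables regression (Reiersøl, 1950; Schennach and Hu, 2013). There the noisy measurement has no effect of its own on the outcome. Identification through conditional variances appears in linear models in Lewbel (2012), and Zou et al. (2026) use heteroscedasticity for causal discovery under hidden confounding.

Section 2 presents the model and Section 3 the estimator. Section 4 states the main results, and Section 5 discusses their limits. All proofs are in the Supplementary Material.

## 2 Methodology

Let $\mathcal O$ denote the smooth functions on a Euclidean space that, together with each of their derivatives, grow at most polynomially. For a vector field $h$ on $\mathbb R^r$, write $\partial_h=\sum_j h_j(u)\,\partial/\partial u_j$. This operator acts on a function of $(m,u)$ with $m$ held fixed. A function $F(m,u)$ is *additive* if it equals $F_0(u)+\sum_k F_k(m_k,u)$ with all terms in $\mathcal O$. The imaginary unit is $\mathrm i$.

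### 2.1 Motivation and Setup

Individual $i$ at visit $t$ has exposure $X_{it}$, mediators $M_{it}\in\mathbb R^p$, outcome $Y_{it}$ and latent factor $f_{it}\in\mathbb R^r$. The IDMA equations are
$$
M_{it}=Af_{it}X_{it}+\delta_{it},\qquad Y_{it}=c^\top f_{it}X_{it}+(Bf_{it})^\top M_{it}+\varepsilon_{it}. \tag{1}
$$
Here the factor has no main effect on the outcome, and it modifies each slope linearly. Neither restriction is easy to justify for an unobserved variable, so we remove both.

We use one visit at a time and drop the indices. All unknowns may therefore change between visits, and the factor dynamics are unrestricted. Observed covariates can be conditioned on.

### 2.2 Nonparametric Individualized Mediation

Let $a_k^\top$ be the $k$th row of $A$. The potential mediators and outcomes are
$$
M(x)=xAf+\delta,\qquad Y(x,m)=g_0(x,f)+\sum_{k=1}^p g_k(x,m_k,f)+\varepsilon, \tag{2}
$$
with the normalization $g_k(x,0,f)=0$. We observe $X$, $M=M(X)$ and $Y=Y(X,M)$. The exposure may depend on $f$.

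**Assumption 1 (Errors).** The variables $\delta_1,\dots,\delta_p$ and the vector $(X,f,\varepsilon)$ are mutually independent. The law $Q_k$ of $\delta_k$ has mean zero and support $\mathbb R$. Also, $\mathbb E[\varepsilon\mid X,f]=0$.

Fix a level $x\ne0$ and condition on $X=x$ throughout. Let $U=xf$ have law $\pi$ and support $\Omega$. Suppressing $x$, we write
$$
M=AU+\delta,\qquad Y=g(M,U)+\varepsilon,\qquad g(m,u)=g_0(u)+\sum_k g_k(m_k,u). \tag{3}
$$
The individualized indirect effect through mediator $k$, as defined by Zhang et al. (2024), compares $M_k(x)$ with $M_k(x')$ given $f$. It equals
$$
\operatorname{IIE}^{(k)}(x,x')=\mathbb E\big[g_k(a_k^\top u+\delta_k,u)-g_k\big(\tfrac{x'}{x}a_k^\top u+\delta_k,u\big)\big],\qquad u=xf. \tag{4}
$$
The total indirect effect is the sum over $k$. The direct effect is $\operatorname{IDE}(x,x')=\mathbb E[Y(x,M(x'))-Y(x',M(x'))\mid f]$.

**Assumption 2 (Factor structure).** After deleting any row of $A$, two disjoint sets of rows of rank $r$ remain. The covariance of $U$ is nonsingular. The moment generating functions of $U$ and $\delta$ are finite near zero.

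**Assumption 3 (Smoothness).** The functions $g_0,\dots,g_p$ and $u\mapsto\mathbb E[\varepsilon^j\mid U=u]$, $j\ge2$, belong to $\mathcal O$.

The row condition is that of Anderson and Rubin (1956). It holds for generic $A$ when $p\ge 2r+1$. The law $\pi$ may be continuous, discrete or concentrated on a curved set.

An *$r$-factor model* is a model (3) satisfying Assumptions 1–3. Only $r$ is given. Two such models are *$J$-equivalent* if they have the same law of $M$ and the same $\mathbb E[Y^j\mid M]$ for all $j\le J$. Models with the same law of $(M,Y)$ are $\infty$-equivalent.

### 2.3 What Regression Leaves Undetermined

Call mediator $k$ *regular* if $Q_k$ has a density $e^{\ell_k}$ with $\ell_k\in\mathcal O$. Otherwise set $\ell_k=0$. Put
$$
L_k(m_k,u)=\ell_k(m_k-a_k^\top u),\qquad L=\sum_kL_k .
$$
A vector field $h$ with components in $\mathcal O$ is *admissible* if $a_k^\top h=0$ on $\Omega$ for every irregular $k$, and some $c_h\in\mathcal O$ satisfies
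$$
\int(\partial_h\phi+c_h\phi)\,d\pi=0\qquad\text{for all }\phi\in\mathcal O. \tag{5}
$$
For an admissible field, define the additive function $Sh=c_h+\partial_hL$.

**Proposition 1.** *Two $r$-factor models with the same law of $M$ have the same $(A,\pi,Q_1,\dots,Q_p)$ after an invertible linear change of the factor. They are then 1-equivalent if and only if $\tilde g-g=Sh$ on $\mathbb R^p\times\Omega$ for an admissible $h$.*

We always make this linear change when comparing models. It leaves the individual coefficient vector $Af$ unchanged.

The relation $\mathbb E[Sh\mid M]=0$ is the familiar Stein identity for a posterior distribution; see, for example, Mira et al. (2013). Proposition 1 shows that it is the only source of ambiguity. In particular,
$$
\tilde g_k(m_k,u)-g_k(m_k,u)=-a_k^\top h(u)\,\{\ell_k'(m_k-a_k^\top u)-\ell_k'(-a_k^\top u)\}. \tag{6}
$$

**Remark 1.** If $\Omega$ is finite, admissible fields vanish on $\Omega$ by Lemma A.1(i), so regression identifies $g$. Suppose instead that all mediators are regular and $\pi$ has a smooth positive density on an open set. Every smooth field with compact support in that set is then admissible. Regression identifies no curve $g_k$ with $a_k\neq0$, however large $p$ is.

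## 3 Estimation

Remark 1 shows that an estimator must use more than the conditional mean. Higher moments help for a geometric reason. Weighting the data by $e^{\tau Y}$ keeps the mediators independent given $U$ and turns their log-likelihood into $L+\tau g$, up to a function of $u$. Each value of $u$ thus traces a straight line as $\tau$ varies. Two different equivalent models would cover one set by two families of lines, and few sets admit this.

Suppose that $P(X=x)>0$ and that $n$ independent individuals are observed at level $x$. Let $\Theta$ be a class of $r$-factor models. The procedure has three steps.

(i) Compute $\hat\Psi_j(t)=n^{-1}\sum_iY_i^je^{\mathrm it^\top M_i}$ for $j=0,1,2,3$.

(ii) Choose $\hat\vartheta\in\Theta$ that minimizes, to within $1/n$,
$$
\sum_{j=0}^3\int\big|\hat\Psi_j(t)-\mathbb E_\vartheta[Y^je^{\mathrm it^\top M}]\big|^2e^{-\|t\|^2}dt. \tag{7}
$$

(iii) Evaluate (4) under $\hat\vartheta$.

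No individual factor is estimated.

## 4 Theoretical Properties

Call a noise law *$r$-exceptional* if it has a density whose logarithm is a polynomial of degree at most $r+2$. Our main result is the following.

**Theorem 1 (Exact condition on the noise).**

*(a) Consider two $\infty$-equivalent $r$-factor models. If $Q_k$ is not $r$-exceptional, then $\tilde g_k=g_k$ on $\mathbb R\times\Omega$. If the loadings of such mediators span $\mathbb R^r$, then $\tilde g=g$ on $\mathbb R^p\times\Omega$.*

*(b) Let $Q$ be any $r$-exceptional law with mean zero. Let $A$ satisfy the row condition of Assumption 2, with $a_1\ne0$. There are two $r$-factor models with loadings $A$, with $Q_1=Q$, and with the same law of $(M,Y)$, whose values of $\operatorname{IIE}^{(1)}(x,x')$ differ at $\pi$-almost every $u$ for each $x'\ne x$.*

The first claim in (a) concerns one mediator only. The others may all be Gaussian. Substituting in (2) and (4) gives the causal conclusions.

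**Corollary 1.** *Under Assumptions 1–3, if $Q_k$ is not $r$-exceptional, then $\operatorname{IIE}^{(k)}(x,x')$ is identified for every $x'$, as a function of $Af$ on its support given $X=x$. So are its distribution given $X=x$ and its distribution given also a person's mediators. If the assumptions hold at two nonzero levels $x,x'$ and the spanning condition holds, then $\operatorname{IDE}(x,x')$ is identified on the common support.*

The next result bounds the number of moments needed, independently of $r$.

**Theorem 2 (Three moments).** *Consider two 3-equivalent $r$-factor models. Suppose that mediator $k$ is irregular, or that $1,\ell_k',\dots,\ell_k^{(r+2)}$ are linearly independent. Then $\tilde g_k=g_k$ on $\mathbb R\times\Omega$. When $r=1$, the hypothesis holds for every non-Gaussian $Q_k$.*

The hypothesis can fail only if the log-density is a finite sum of terms $bt^j\cos(\omega t+\theta)$. It therefore holds in every dimension for logistic and Laplace noise.

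When the noise is exceptional, heterogeneity of the effects can restore identification. Let $\mathcal T(u)$ be the span of the constant function and the first and second $u$-derivatives of $L(\cdot,u)$.

**Theorem 3 (Heterogeneity).** *Suppose that in an $r$-factor model, for $\pi$-almost every $u$, the $r$ functions $\partial g(\cdot,u)/\partial u_j$ are linearly independent modulo $\mathcal T(u)$. Then every 2-equivalent $r$-factor model has $\tilde g=g$ on $\mathbb R^p\times\Omega$.*

For Gaussian noise with covariance $\Sigma_\delta$, the space $\mathcal T(u)$ consists of the affine functions with slope in the column space of $\Sigma_\delta^{-1}A$. For the IDMA outcome in (1), the condition becomes $\operatorname{rank}(A,\Sigma_\delta B)=2r$. Such a model is identified among all the nonparametric alternatives (3), even if $B$ is dense.

Only a subset of the mediators has to follow (3).

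**Corollary 2.** *In an $r$-factor model, suppose that $\varepsilon=g_W(W,U)+\varepsilon^*$, where $W$ is a vector of further observed mediators, $(W,U,\varepsilon^*)$ is independent of $\delta$, and $\mathbb E[\varepsilon^*\mid W,U]=0$. If $g$ is identified, then so are the law of $(W,U)$ and, almost everywhere, $g_W$.*

The components of $W$ may be discrete, affect one another, and interact with one another in the outcome.

We turn to estimation. Let $\kappa_j(u)$ be the $j$th cumulant of $\varepsilon$ given $U=u$.

**Assumption 4 (Compactness).** The class $\Theta$ contains the true model. For some $c,C>0$, all its members satisfy $\mathbb Ee^{c(\|U\|+\|\delta\|)}\le C$ and $|g|+|\kappa_2|+|\kappa_3|\le C(1+\|m\|+\|u\|)^C$. Every sequence in $\Theta$ has a subsequence along which $A$, the laws $\pi,Q_k$ (weakly), and $g,\kappa_2,\kappa_3$ (locally uniformly) converge to those of a member of $\Theta$.

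**Theorem 4 (Estimation).**

*(a) Let Assumption 4 hold, and let the true model satisfy the hypothesis of Theorem 2 for mediator $k$ or that of Theorem 3. Almost surely, the fitted law of $(AU,\operatorname{IIE}^{(k)}(x,x'))$ converges to the true law, weakly and in all moments.*

*(b) Let $A$ and the $Q_j$ satisfy Assumptions 1–2, with all mediators regular, $\pi=N(0,I_r)$, $a_k\ne0$ and $x'\neq x$. There is a family of models indexed by $\eta=\mathbb E[\operatorname{IIE}^{(k)}(x,x')]\in\mathbb R$ in which $\eta$ and $-\eta$ are 2-equivalent. For some $c>0$, every estimator satisfies*
$$
\max_{\eta=\pm cn^{-1/6}}P_\eta\big(|\hat\eta-\eta|\ge cn^{-1/6}\big)\ge 1/4 .
$$

Thus three moments cannot be replaced by two in Theorem 2. Moreover, root-$n$ estimation cannot hold uniformly over models (3), even when the mediator model is known.

## 5 Discussion

We end with two remarks. First, equation (3) is also a model for $p$ treatments that share an unmeasured confounder. Under the spanning condition, Theorem 1 identifies the whole interventional mean $m\mapsto\int g(m,u)\,d\pi(u)$ without proxies or null treatments. This is compatible with D'Amour (2019), whose general impossibility result leaves the outcome law unrestricted. Conversely, it does not contain the results of Miao et al. (2023), who do not assume additivity.

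Second, several questions remain. Theorem 1 is exact as a statement about noise laws. For a particular model with exceptional noise, we give only sufficient conditions. Theorem 4 provides no upper bound on the rate, and we have not studied the computation or finite-sample behavior of (7). Finally, with fixed $p$ a person's own factor remains uncertain. What is identified is the effect as a function of the factor, together with its distribution given that person's mediators.

## Supplementary Material

### A. Proof of Proposition 1

**Lemma A.1.** *Let $h$ be admissible.*

*(i) If $\phi\in\mathcal O$ vanishes on $\Omega$, so does $\partial_h\phi$. If $h$ vanishes on $\Omega$, then $Sh$ vanishes on $\mathbb R^p\times\Omega$.*

*(ii) For every $F(m,u)\in\mathcal O$, we have $\mathbb E[\partial_hF+F\,Sh\mid M]=0$.*

*Proof.* (i) Applying (5) to $\phi\psi$ gives $\int\psi\,\partial_h\phi\,d\pi=0$ for all $\psi\in\mathcal O$. If $h=0$ on $\Omega$, then (5) gives $c_h=0$ on $\Omega$.

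(ii) Let $\phi(u)=\mathbb EF(Au+\delta,u)$, which lies in $\mathcal O$. Integration by parts in each regular $\delta_k$ gives $\partial_h\phi(u)=\mathbb E[\partial_hF+F\partial_hL\mid U=u]$ on $\Omega$. Irregular coordinates contribute nothing because $a_k^\top h=0$. Hence (5) gives $\mathbb E[\partial_hF+F\,Sh]=0$. Now replace $F$ by its product with a test function of $m$. ∎

Taking $F=1$ proves the "if" part of the proposition.

For the rest, fix $k$ and choose disjoint sets $I,I'$ of $r$ rows, each of rank $r$ and not containing $k$. There are vectors $v,v'\in\ker A^\top$, supported on $I\cup\{k\}$ and $I'\cup\{k\}$, with $v_k=v_k'=1$. Write $\varphi_k(s)=\mathbb Ee^{s\delta_k}$.

*The mediator model.* This step is classical (Anderson and Rubin, 1956; Kagan et al., 1973; Bonhomme and Robin, 2010). The matrix $A\operatorname{Cov}(U)A^\top$ has rank $r$, and its off-diagonal entries are observed. Its minor with rows $I\cup\{k\}$ and columns $I'\cup\{k\}$ vanishes. The only diagonal entry in this minor has a nonzero cofactor, so that entry is determined. The column space of $A$ is therefore determined, and we may take $\tilde A=A$. Next,
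$$
\partial_v\partial_{v'}\log\mathbb Ee^{t^\top M}=(\log\varphi_k)''(t_k),
$$
where the derivatives are in $t$. This determines $Q_k$, which has mean zero. Dividing $\mathbb Ee^{t^\top M}$ by $\prod_k\varphi_k(t_k)$ then determines $\pi$.

*The conditional mean.* Let $\Delta$ be any additive function with $\mathbb E[\Delta(M,U)\mid M]=0$. Write
$$
\Delta(Au+\delta,u)=c(u)+\sum_k\Delta_k(\delta_k,u),\qquad \mathbb E\Delta_k(\delta_k,u)=0 .
$$
For small arguments, define
$$
H_0(w)=\mathbb E[c(U)e^{w^\top U}],\qquad H_k(s,w)=\mathbb E[\Delta_k(\delta_k,U)e^{s\delta_k+w^\top U}]/\varphi_k(s).
$$
The equation $\mathbb E[\Delta e^{t^\top M}]=0$ becomes
$$
H_0(A^\top t)+\sum_kH_k(t_k,A^\top t)=0. \tag{8}
$$
Applying $\partial_v\partial_{v'}$ gives $\partial_s^2H_k(t_k,A^\top t)=0$. The map $t\mapsto(t_k,A^\top t)$ is onto, and $H_k(0,w)=0$. Therefore
$$
H_k(s,w)=s\,\mathbb E[b_k(U)e^{w^\top U}],\qquad b_k(u)=\mathbb E[\delta_k\Delta_k(\delta_k,u)]\in\mathcal O. \tag{9}
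$$
Differentiating (8) along any vector of $\ker A^\top$ now shows that $b(u)$ is orthogonal to that vector on $\Omega$. Thus $b=Ah$ on $\Omega$, where $h=(A^\top A)^{-1}A^\top b$.

Equation (8) is now (5) with $c_h=c$ and $\phi(u)=e^{w^\top u}$. It extends to imaginary $w$ by analyticity, to test functions by Fourier inversion, and to $\mathcal O$ by truncation.

After multiplication by $\varphi_k(s)$, equation (9) extends in the same way. It gives
$$
\mathbb E[\Delta_k(\delta_k,u)\psi(\delta_k)]=b_k(u)\,\mathbb E\psi'(\delta_k)
$$
for all $u\in\Omega$ and all test functions $\psi$. That is, $b_k(u)Q_k'=-\Delta_k(\cdot,u)Q_k$ in the sense of distributions.

If $b_k(u)=0$, then $\Delta_k(\cdot,u)=0$, because $Q_k$ has full support. If $b_k(u)\ne0$, solving the differential equation shows that $k$ is regular and $\Delta_k(\cdot,u)=-b_k(u)\ell_k'$. Hence $h$ is admissible and $\Delta=Sh$ on $\mathbb R^p\times\Omega$. ∎

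### B. Higher Moments as a Change of Latent Variable

Series in $\tau$ are formal, so no convergence is needed. Write $F\doteq G$ if $F-G$ does not depend on $m$ when $u\in\Omega$. By Lemma A.1(i), admissible fields preserve this relation.

**Lemma B.1.** *For $J$-equivalent models there are admissible fields $h_1=h,h_2,\dots,h_J$, with $\tilde g-g=Sh$ on $\mathbb R^p\times\Omega$, such that for every $k$*
$$
L_k+\tau\tilde g_k\doteq\Phi_J(L_k+\tau g_k)\pmod{\tau^{J+1}}. \tag{10}
$$
*Here $D_j=\partial_{h_j}$ and $\Phi_J=e^{\tau^JD_J}\cdots e^{\tau D_1}$. If $J=\infty$, then (10) holds to all orders with $\Phi=\lim_J\Phi_J$.*

*Proof.* Let $K=\tau g+\sum_{j\ge2}\tau^j\kappa_j/j!$, and define $\tilde K$ likewise. Since $\varepsilon$ is independent of $M$ given $U$,
$$
\mathbb E[e^{K}\mid M]=\sum_j\tau^j\,\mathbb E[Y^j\mid M]/j!.
$$
Starting from $K_0=K$, we construct series $K_j$ with additive coefficients and no constant term. They will satisfy $\mathbb E[e^{K_j}\mid M]=\mathbb E[e^K\mid M]$, and $K_j=\tilde K$ modulo $\tau^{j+1}$ on $\mathbb R^p\times\Omega$.

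Suppose $K_{j-1}$ is given. On $\mathbb R^p\times\Omega$, the coefficients of $\tau^j$ in $\tilde K-K_{j-1}$ and in $e^{\tilde K}-e^{K_{j-1}}$ agree. The first is additive and the second has conditional mean zero. By Section A, they equal $Sh_j$ for an admissible $h_j$. Define
$$
K(\lambda)=e^{\lambda D_j}K_{j-1}+\sum_{l\ge1}\frac{\lambda^l}{l!}D_j^{\,l-1}Sh_j .
$$
Then $\partial_\lambda K(\lambda)=D_jK(\lambda)+Sh_j$, so
$$
\partial_\lambda e^{K(\lambda)}=D_je^{K(\lambda)}+e^{K(\lambda)}Sh_j .
$$
By Lemma A.1(ii), $\mathbb E[e^{K(\lambda)}\mid M]$ does not depend on $\lambda$. Hence $K_j=K(\tau^j)$ has both required properties.

Since $Sh_j\doteq D_jL$, we also have $L+K_j\doteq e^{\tau^jD_j}(L+K_{j-1})$. Iterate this relation and use $K\doteq\tau g$ and $\tilde K\doteq\tau\tilde g$. Separating the terms that depend on each $m_k$ gives (10). ∎

### C. Proofs of Theorems 2 and 3

Write $D=D_1$. The coefficient of $\tau^2$ in (10) gives
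$$
Dg_k\doteq-(\tfrac12D^2+D_2)L_k. \tag{11}
$$

*Proof of Theorem 3.* Summing (11) over $k$ gives $\partial_hg(\cdot,u)\in\mathcal T(u)$ for $u\in\Omega$. The hypothesis forces $h=0$ almost everywhere, and so on $\Omega$ by continuity. Lemma A.1(i) gives $Sh=0$. ∎

*Proof of Theorem 2.* By (6), it suffices to show that $\beta=-a_k^\top h$ vanishes on $\Omega$. This is immediate for irregular $k$, so let $k$ be regular and put $\ell=\ell_k$. The coefficient of $\tau^3$ in (10) gives
$$
(\tfrac12D^2+D_2)g_k+(\tfrac16D^3+D_2D+D_3)L_k\doteq0 .
$$
Apply $D/2$ to (11) and subtract. This yields
$$
D_2g_k\doteq\big(\tfrac1{12}D^3+\tfrac12DD_2-D_2D-D_3\big)L_k. \tag{12}
$$

Let $\mathcal L_j$ be the set of functions in $\mathcal O$ that agree on $\mathbb R\times\Omega$ with
$$
c_0(u)+\sum_{l=1}^jc_l(u)\,\ell^{(l)}(m_k-a_k^\top u)
$$
for some $c_l\in\mathcal O$. By Lemma A.1(i), the fields $D_i$ and their iterated commutators map $\mathcal L_j$ into $\mathcal L_{j+1}$.

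Define vector fields $W_0=D_2$ and $W_{j+1}=DW_j-W_jD$. Then
$$
Dg_k\in-\tfrac12\beta^2\ell''+\mathcal L_1,\qquad W_jg_k\in\tfrac1{12}\beta^{j+3}\ell^{(j+3)}+\mathcal L_{j+2}. \tag{13}
$$
The first relation is (11), and the case $j=0$ of the second is (12). The induction step holds because $W_jDg_k\in\mathcal L_3\subset\mathcal L_{j+3}$.

Suppose $\beta(u_0)\ne0$ for some $u_0\in\Omega$. The $r+1$ fields $D,W_0,\dots,W_{r-1}$ are linearly dependent at $u_0$. The same dependence holds among their actions on $g_k$ at $u_0$, for all $m_k$. The triangular form of (13) then shows that
$$
1,\ \ell',\ \dots,\ \ell^{(r+2)}\quad\text{are linearly dependent.} \tag{14}
$$
This proves the first claim.

If $r=1$, then (14) says that $\ell''$ solves a nontrivial constant-coefficient equation of order at most two. By polynomial growth, $\ell''$ is affine or a pure sinusoid. Integrability of $e^\ell$ leaves only a negative constant, so $Q_k$ is Gaussian. ∎

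### D. Proof of Theorem 1(a)

It remains to exclude the oscillating solutions of (14). We show that functions that are affine along two vector fields must satisfy algebraic relations.

The argument combines nilpotent approximation (Bellaïche, 1996), a multiplicity estimate along chains of curves in the spirit of Nadel (1991), and the counting argument of Siegel (1955). Antonelli and Le Donne (2020) prove related finite-dimensionality results on Lie groups. The only result we quote is due to Krener (1974): if the iterated commutators of a family of smooth vector fields span $\mathbb R^d$ at a point, then the endpoints of chains of $d$ integral curves from that point contain a nonempty open set.

**Lemma D.1.** *Let $V_1,V_2$ be derivations of a real formal power series ring $\mathcal R$ in finitely many variables. Let $\mathcal I$ consist of the $F$ for which $(V_{i_1}\cdots V_{i_s}F)(0)=0$ for every word, including the empty word. Then $\mathcal I$ is an ideal, and $\mathcal R/\mathcal I$ is a formal power series ring in some number $d$ of variables. Any $d+1$ elements of $\mathcal R/\mathcal I$ annihilated by both $V_1^2$ and $V_2^2$ are algebraically dependent over $\mathbb R$.*

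*Proof. Step 1: coordinates.* Let $\mathfrak f_N$ be the span of the iterated commutators of $V_1,V_2$ of length at most $N$. Choose commutators $Z_1,\dots,Z_d$, of lengths $w_1,\dots,w_d$, so that for each $N$ those with $w_l\le N$ give a basis of the values of $\mathfrak f_N$ at $0$. The case $d=0$ is trivial. Define
$$
\rho F=(e^{y_1Z_1}\cdots e^{y_dZ_d}F)(0)\in\mathbb R[[y_1,\dots,y_d]] .
$$
This is a ring homomorphism. It is onto, because the $Z_l(0)$ are independent and so its image contains a system of formal coordinates. Give $y_l$ weight $w_l$.

We claim that the lowest weight occurring in $\rho F$ equals the length of the shortest word that does not vanish on $F$ at $0$. The operator $Z^\alpha=Z_1^{\alpha_1}\cdots Z_d^{\alpha_d}$ is a combination of words of length $\sum_l\alpha_lw_l$, which gives one inequality.

For the other, consider a product of elements of $\mathfrak f_{N_1},\dots,\mathfrak f_{N_s}$, with $\sum_i N_i\le N$, applied to $F$ and evaluated at $0$. The $i$th factor is a combination of the $Z_l$ with $w_l\le N_i$ and an element of $\mathfrak f_{N_i}$ that vanishes at $0$. Reordering factors adds only products of the same kind with fewer factors. A product whose leftmost factor vanishes at $0$ contributes zero. By induction on $s$, the value is a combination of the $(Z^\alpha F)(0)$ with $\sum_l\alpha_lw_l\le N$. This proves the claim.

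It follows that $\ker\rho=\mathcal I$, and that $V_1,V_2$ act on $\mathbb R[[y]]$ and lower weights by at most one. Let $\hat V_i$ be the part of $V_i$ that lowers weights by exactly one. It is a polynomial vector field. The commutator of $\hat V_1,\hat V_2$ corresponding to $Z_l$ is the part of $Z_l$ of weight $-w_l$. Since $Z_l(0)=\partial/\partial y_l$, this commutator also equals $\partial/\partial y_l$ at $0$. So Krener's theorem applies to $\hat V_1,\hat V_2$.

*Step 2: order of vanishing.* Let $F\in\mathbb R[[y]]$ be nonzero, with $V_1^{j+1}F=V_2^{j+1}F=0$. Its part $\hat F$ of lowest weight is a polynomial with $\hat V_i^{j+1}\hat F=0$. Put $w=\max_lw_l$.

No nonzero polynomial vector field has weight below $-w$. Thus $w$ successive commutators with $\hat V_i$ annihilate each $\partial/\partial y_l$. By the Leibniz rule,
$$
\hat V_i^{N}\partial^\alpha\hat F=0\qquad\text{for }N>j+(w-1)|\alpha| .
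$$
So along any integral curve of $\hat V_i$, the function $\partial^\alpha\hat F$ is a polynomial in time of degree at most $j+(w-1)|\alpha|$.

Suppose that $\hat F$ vanishes to ordinary order $\mu$ at the start of such a curve and to order $\mu'$ at its end. Choose $\alpha$ with $|\alpha|=\mu'$ and $\partial^\alpha\hat F\ne0$ at the end. The resulting polynomial in time is nonzero and vanishes to order at least $\mu-\mu'$ at the start. Hence $\mu\le j+w\mu'$.

By Krener's theorem, some chain of $d$ curves joins $0$ to a point where $\hat F\neq0$. Thus $\hat F$ vanishes at $0$ to order at most $jdw^{d-1}$, and its weight is at most $jdw^d$.

*Step 3: counting.* By Step 2, a solution of $V_1^{j+1}F=V_2^{j+1}F=0$ is determined by its terms of weight at most $jdw^d$. The solutions therefore form a space of dimension $O(j^d)$. By the Leibniz rule, this space contains all $\binom{j+d+1}{d+1}$ monomials of degree at most $j$ in the given $d+1$ elements. For large $j$ these monomials are linearly dependent. ∎

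*Proof of Theorem 1(a).* Suppose $a_k^\top h(u_0)\neq0$ for some $u_0\in\Omega$. We show that $Q_k$ is $r$-exceptional. Both claims then follow from (6) and Lemma A.1(i).

Mediator $k$ is regular and (14) holds. By polynomial growth, $\ell_k$ is a finite sum of terms $bt^j\cos(\omega t+\theta)$. If it is a polynomial, (14) bounds its degree by $r+2$ and we are done. Assume instead that a frequency $\omega\ne0$ occurs.

*Step 1: two functions in the span of the likelihood.* For regular $j$, let $\mathcal W_j$ be the span of $1$ and the functions $z\mapsto\ell_j(m-z)-\ell_j(-z)$, $m\in\mathbb R$. We claim that $\mathcal W_k$ contains $z$ and $\cos\omega z$.

Take a moving average of $\ell_k$ over one period of any of its nonzero frequencies. This lowers the degree of that frequency's polynomial coefficient and preserves the degree of the non-oscillating part. By Jensen's inequality, it also preserves integrability of the exponential. Finitely many such averages leave a polynomial with integrable exponential. So the non-oscillating part of $\ell_k$ has degree at least two.

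The space $\mathcal W_k$ is finite-dimensional and translation invariant. It therefore contains $\ell_k'(-z)$ and is closed under differentiation. Applying suitable constant-coefficient differential operators to $\ell_k'(-z)$ proves the claim.

*Step 2: two vector fields.* With $\Phi$ from Lemma B.1, let
$$
V_1=\partial_\tau,\qquad V_2=\Phi^{-1}\partial_\tau\Phi=\partial_\tau+\partial_h+O(\tau).
$$
The coefficients of $V_2-\partial_\tau$ are combinations of the $D_j$ and their iterated commutators. Both $V_1$ and $V_2$ preserve the series that vanish on $\Omega$. Apply Lemma D.1 to Taylor series at $(\tau,u)=(0,u_0)$. Series that vanish on $\Omega$ become zero in $\mathcal R/\mathcal I$.

For $\lambda\in\mathcal W_j$, taking differences of (10) in $m_j$ gives a function
$$
P=\lambda(a_j^\top u)+\tau\gamma(u),\qquad \gamma\in\mathcal O,
$$
for which $\Phi P$ is affine in $\tau$ on $\Omega$. Hence $V_1^2P=V_2^2P=0$ in $\mathcal R/\mathcal I$. For irregular $j$ the same holds with $P=a_j^\top u$, because $\Phi P=P$ on $\Omega$.

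For regular $j$, the function $\ell_j'$ is not constant. We can therefore choose, for every $j$, such a function $P_j$ whose $u$-gradient at $(0,u_0)$ is a nonzero multiple of $a_j$. For $j=k$ take $\lambda(z)=z$. Let $P_*$ be the function obtained from $\lambda(z)=\cos\omega z$ in $\mathcal W_k$.

*Step 3: contradiction.* Since $A$ has rank $r$, the linear parts of $\tau,P_1,\dots,P_p$ span all linear parts in $\mathcal R$, and hence in $\mathcal R/\mathcal I$. Those of $\tau$ and $P_k$ are independent in $\mathcal R/\mathcal I$, because $V_1\tau=V_2\tau=1$ while $(V_2-V_1)P_k$ equals $a_k^\top h(u_0)\neq0$ at the base point. Complete them to formal coordinates $\tau,P_k,P_{j_3},\dots,P_{j_d}$ centered at their values at that point.

Lemma D.1 gives a nonzero polynomial $G$ with
$$
G(\tau,P_k,P_{j_3},\dots,P_{j_d},P_*)=0 .
$$
Since $\mathcal R/\mathcal I$ is an integral domain, we may assume that $\tau$ does not divide $G$. Modulo $\tau$ we have $P_*=\cos\omega P_k$. Thus $G(0,y_2,\dots,y_d,\cos\omega y_2)$ vanishes identically. This is impossible, because the cosine is not an algebraic function. ∎

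### E. Proof of Theorem 1(b)

Change the basis of the factor so that $a_1^\top u=u_1$, and write $z=u_1$. Take $\pi=N(0,I_r)$ and $Q_k=N(0,1)$ for $k\ge2$. Expand the log-density of $Q$ as
$$
\ell(m_1-z)=\sum_{j=0}^{r+2}z^j\,\Gamma_j(m_1),
$$
where $\Gamma_{r+2}$ is constant. Give $u_j$ weight $j$.

*Step 1: two families of lines.* Define $N_0=1$, $N_{r+2}=z^{r+2}$, and
$$
N_1=z,\qquad N_2=z^2-\tau^2,\qquad N_{j+1}=zN_j+\tau u_j\quad(2\le j\le r).
$$
For a sign $\sigma=\pm1$, define $\nu_1=\xi_1=\sigma$, $\nu_2=2\sigma z$, and
$$
\xi_j=-\sigma\nu_j,\qquad \nu_{j+1}=\sigma z^j+z\nu_j+u_j\quad(2\le j\le r).
$$
The polynomial $\xi_j$ has weight $j-1$, so it depends only on $u_1,\dots,u_{j-1}$. Induction on $j$ gives
$$
N_j(\tau,u+\tau\xi(u))=z^j+\tau\nu_j(u),\qquad1\le j\le r+1 .
$$
Let
$$
\Lambda(m,\tau,u)=\sum_{j=0}^{r+2}N_j(\tau,u)\Gamma_j(m_1)-\tfrac12\sum_{k\ge2}(m_k-a_k^\top u)^2-\tfrac12\|u\|^2 .
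$$
This polynomial does not depend on $\sigma$, and $e^{\Lambda(m,0,u)}$ is proportional to the density of $(M,U)$. Moreover,
$$
\Lambda(m,\tau,u+\tau\xi)=\Lambda(m,0,u)+\tau G_\sigma(m,u)+\sum_{j\ge1}c_j(u)\tau^j \tag{15}
$$
for finitely many polynomials $c_j$, where
$$
G_\sigma=\sum_{j=1}^{r+1}\nu_j(u)\Gamma_j(m_1)+\sum_{k\ge2}m_k\,a_k^\top\xi(u)
$$
is additive.

*Step 2: the error laws.* We need probability laws that absorb the last sum in (15). Choose a multiple $q$ of $r!$ such that $2q$ exceeds all weights in $u$ that occur in $\Lambda$ and in the $c_j$, for both signs. Put $R(u)=C+\sum_{j=1}^ru_j^{2q/j}$. Then
$$
R(u+\tau\xi)=R(u)+\sum_{j\ge1}b_j(u)\tau^j,
$$
where the $b_j$ have weight below $2q$ and do not depend on $C$. Hence $\sup_u(|b_j|+|c_j|)/R\to0$ as $C\to\infty$.

Let $J$ bound the indices of all nonzero $b_j$ and $c_j$. For $1\le j\le J$, choose a real Schwartz function $\psi_j$, even or odd, whose Fourier transform $\hat\psi_j(s)=\int e^{\mathrm isy}\psi_j(y)\,dy$ equals $(\mathrm is)^j$ on $[-1,1]$. Let $\psi$ be the probability density proportional to $\sum_j|\psi_j|$, and set $\zeta=\sum_{l\ge1}2^{-l}\psi^{*l}$, where $*$ denotes convolution.

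Then $\zeta$ is an even density with all moments finite, and it satisfies $\psi\le2\zeta$ and $\psi*\zeta\le2\zeta$. For large $C$, the function
$$
\mu_u=R(u)\zeta+\sum_j\big[b_j(u)\,\psi_j*\zeta+\{c_j(u)-b_j(u)\}\psi_j\big]
$$
is therefore nonnegative for every $u$ and both signs.

Given $U=u$, let $\varepsilon_1$ be compound Poisson with Lévy density $\mu_u$. For $|s|\le1$, its characteristic function is the exponential of
$$
\hat\mu_u(s)-\hat\mu_u(0)=R(u+\mathrm is\xi)\{\hat\zeta(s)-1\}+\sum_jc_j(u)(\mathrm is)^j. \tag{16}
$$
Let $\varepsilon_0$ be an independent variable with all moments finite and characteristic function $\chi$ supported in $[-1,1]$. Its density can be taken proportional to the squared modulus of the Fourier transform of a smooth bump function.

Define $Y=G_\sigma(M,U)+\varepsilon_1+\varepsilon_0$, with $(U,\varepsilon_0,\varepsilon_1)$ independent of $\delta$. All conditional cumulants of the error are polynomials in $u$. After moving the conditional mean of the error and $G_\sigma(0,u)$ into $g_0$, we have an $r$-factor model for each sign.

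*Step 3: equality of the observed laws.* For $0<|s|\le1$, equations (15) and (16) give
$$
\mathbb E[e^{\mathrm isY}\mid M=m]=\frac{\chi(s)\int F(u+\mathrm is\xi(u))\,du}{\int e^{\Lambda(m,0,u)}\,du},\qquad F(u)=e^{\Lambda(m,\mathrm is,u)+R(u)\{\hat\zeta(s)-1\}} .
$$
The function $F$ does not depend on $\sigma$. We have $\hat\zeta(s)<1$, and $R$ dominates all terms of lower weight. Hence $I(t)=\int F(u+t\xi(u))\,du$ converges locally uniformly in $t\in\mathbb C$ and is entire.

For real $t$, the map $u\mapsto u+t\xi(u)$ is a triangular bijection with Jacobian one. So $I$ is constant on the real line, and therefore everywhere. Thus the conditional characteristic function does not depend on $\sigma$ when $|s|\le1$. It vanishes when $|s|>1$. The two models have the same law of $(M,Y)$.

*Step 4: the effects differ.* By induction, the two versions of $\nu_j$ differ by $2jz^{j-1}$. The two versions of $g_1$ therefore differ by $-2\ell'(m_1-z)$ plus a function of $z$. By (4) and $\mathbb E\ell'(\delta_1)=0$, the two indirect effects differ by
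$$
2\,\mathbb E\,\ell'\{\delta_1+(x'/x-1)z\}.
$$
For $x'\ne x$ this is a nonconstant polynomial in $z$, so it is nonzero almost everywhere. ∎

### F. Proofs of Corollary 2 and Theorem 4

*Proof of Corollary 2.* For bounded measurable $\psi$ and small $t$,
$$
\mathbb E[\psi(W)e^{t^\top M}]=\mathbb E[\psi(W)e^{t^\top AU}]\prod_k\varphi_k(t_k).
$$
This determines the law of $(W,U)$, and hence that of $(M,W,U)$. Since $g$ is known, so is the left side of
$$
\mathbb E[\{Y-g(M,U)\}\psi(W)e^{t^\top M}]=\mathbb E[g_W(W,U)\psi(W)e^{t^\top AU}]\prod_k\varphi_k(t_k).
$$
This determines $g_W$ almost everywhere. ∎

*Proof of Theorem 4(a).* By the strong law in Hilbert space, criterion (7) tends to zero almost surely at the true model, and hence at $\hat\vartheta$. Work on this event, and take any subsequence of $\hat\vartheta$ that converges as in Assumption 4.

The uniform bounds give convergence of $\mathbb E_{\hat\vartheta}[Y^je^{\mathrm it^\top M}]$ for $j\le3$. The limit is therefore 3-equivalent to the true model. By Theorem 2 or 3, it has the true law of $(AU,\operatorname{IIE}^{(k)})$.

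Along the subsequence, the functions (4) converge locally uniformly and have a common polynomial bound. So the fitted laws converge weakly and in all moments. Every subsequence has a further subsequence of this kind, which proves the claim. ∎

*Proof of Theorem 4(b).* Here every field with components in $\mathcal O$ is admissible. Let $\psi(t)=\mathbb E\ell_k'(\delta_k+t)$ and $\lambda=x'/x-1$. Then $\psi(0)=0$ and $\psi'(0)=-\mathbb E\ell_k'(\delta_k)^2<0$. Take $h(u)$ proportional to $a_k\psi(\lambda a_k^\top u)$, and let
$$
Y=\eta Z+\varepsilon,\qquad Z=Sh(M,U),
$$
where $\varepsilon$ is independent with the standard logistic density $\phi$. By (4), $\operatorname{IIE}^{(k)}=\eta\,a_k^\top h(u)\,\psi(\lambda a_k^\top u)$. Scale $h$ so that its mean is $\eta$. Since $\mathbb E[Z\mid M]=0$, the models $\eta$ and $-\eta$ are 2-equivalent.

Given $M$, the outcome densities are $p_\pm(y)=\mathbb E[\phi(y\mp\eta Z)\mid M]$. Put $b=\mathbb E[(\eta Z)^6\mid M]$. We claim that
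$$
\int\frac{(p_+-p_-)^2}{p_++p_-}\,dy\le Cb. \tag{17}
$$
This is trivial if $b\ge1/2$. Otherwise the event $\mathcal E=\{|\eta Z|\le1\}$ has conditional probability at least $1-b\geq 1/2$. Since $\phi(y+t)\ge e^{-|t|}\phi(y)$, we have $p_++p_-\ge\phi/e$.

Split $p_+-p_-=R_1+R_2$ according to $\mathcal E$ and its complement. Because $Z$ has conditional mean zero,
$$
|\mathbb E[\eta Z1_{\mathcal E}\mid M]|=|\mathbb E[\eta Z1_{\mathcal E^c}\mid M]|\le\mathbb E[|\eta Z|^3\mid M]\le\sqrt b .
$$
In the Taylor expansion of $R_1$ the even terms cancel, and $|\phi'|+|\phi'''|\le C\phi$. Hence $|R_1|\le C\sqrt b\,\phi$. Also $|R_2|\le p_++p_-$ and $\int|R_2|\le2b$. These bounds prove (17).

Averaging (17) over $M$ bounds the squared Hellinger distance between the two models by $C\eta^6$. For $\eta=cn^{-1/6}$ with $c$ small, the total variation distance between the two sample laws is at most $1/2$. Le Cam's two-point inequality completes the proof. ∎
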